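\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Fine Core and Ex-post Core with Large Agents]{Fine Core and Ex-post Core with Finitely Many States and Large Agents: An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} C71; D43; D51; D82.}
\thanks{\emph{Keywords.} Asymmetric information; Ex-post core; Fine core; Mixed economy.}

\begin{document}

\begin{abstract}
Bhowmik and Cao proved that the fine core of a mixed economy lies in the ex-post core if there are at least two large agents and all of them are identical. They asked what happens with one large agent, or with two different ones. We determine how far their theorem extends when there are finitely many states, a continuum of small agents, and finitely many large agents grouped into classes of identical agents. We give a necessary and sufficient condition on weights, classes and information for the inclusion to hold in every economy satisfying the standard assumptions, with any finite number of commodities. In both cases of the question, the inclusion is guaranteed only if the small agents jointly know the state. With three or more classes it fails in some two-state, two-commodity economy, whatever the numbers and weights of the large agents. With two classes of $m_1$ and $m_2$ agents, of equal weight within each class, it is guaranteed for every distribution of information exactly when $1<\gcd(m_1,m_2)<\min\{m_1,m_2\}$.
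\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Wilson's fine core \cite{Wilson} consists of the allocations that no coalition can improve upon when its members may pool what they know. The ex-post core consists of those that no coalition can improve upon once the state is public. Einy, Moreno and Shitovitz \cite{EMS} showed that the first set is contained in the second in an atomless economy whose agents jointly know the state. They also showed that this can fail with finitely many traders. Mixed economies, in which a few large agents face a continuum of small ones, lie between these two cases.

\medskip
Under complete information, much is known about the core of a mixed economy. Aumann's equivalence theorem \cite{Aumann} survives if the large agents have enough small counterparts \cite{GM}, or if there are at least two large agents and they are all identical \cite{Shitovitz,GS}. Clark \cite{Clark} gives a class of economies in which it fails. Weaker conditions ensure that core allocations treat the small agents competitively \cite{DGSV,Shitovitz}. One of these, due to Shitovitz, asks that the numbers of large agents of the various kinds have a common divisor greater than one. Common divisors also appear in Green's study \cite{Green} of equal treatment.

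\medskip
Under asymmetric information, the closest results are those of Bhowmik and Cao. They extended the theorem of \cite{EMS} to economies with at least two large agents, all having the same characteristics, first with infinitely many commodities \cite{BC11} and then with a general state space \cite[Theorem 4.6]{BC17}. In the last section of \cite{BC17} they ask whether the inclusion persists with a single large agent, or with two large agents whose characteristics differ.

\medskip
This paper finds the exact range of the inclusion for finitely many states and large agents. We fix a \emph{market structure}: the weights and information of the agents, and a division of the large agents into classes of identical agents. We ask whether the fine core lies in the ex-post core in every economy on this structure that satisfies the standard assumptions of Section~\ref{sec:model}. Theorem~\ref{thm:main} answers this by a finite combinatorial condition, which has the following consequences.
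\begin{enumerate}
\item[(a)] If some class has only one member, the inclusion is guaranteed if and only if the small agents jointly know the state. So both parts of the question in \cite{BC17} have a negative answer. The same equivalence holds for almost all weights whenever there are at least two classes.
\item[(b)] With three or more classes, no choice of numbers and weights guarantees the inclusion for every distribution of information.
\item[(c)] If weights are equal within each class, the condition reduces to explicit divisibility requirements. For instance, with classes of four and six large agents the inclusion always holds. With two classes of the same cardinality, however large, it can fail.
\end{enumerate}
The counterexamples behind (a)--(c) have two commodities, a common prior and a common state-independent utility function, and every agent knows his own endowment. The positive cases with several classes do not come from core equivalence, because fine core allocations need not be Walrasian there (Proposition~\ref{prop:nonwalras}).

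\medskip
Sufficiency rests on two classical operations. One mixes a blocking coalition with the grand coalition, as in Vind \cite{Vind}. The other replaces agents by worse treated agents of the same type, as in Debreu and Scarf \cite{DS}. Our condition says that these operations can always produce a coalition made of whole large agents and containing a member of every class. The main point is that nothing else works. When they cannot produce such a coalition, we construct an economy in which a fine core allocation is blocked ex post.

\medskip
Section~\ref{sec:model} sets out the model and some tools. Section~\ref{sec:criterion} proves the criterion, and Section~\ref{sec:explicit} derives (a)--(c). Section~\ref{sec:conclusion} comments on the scope of the results.

\section{The Model and Preliminary Results}\label{sec:model}

We use the model of \cite{BC17} with finitely many states and large agents, and separate the data that are held fixed from those that vary.

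\subsection{The model}
The set $\Omega$ of states is finite and $\mathscr F=2^\Omega$. The agents form a complete finite measure space $(T,\Sigma,\mu)$ with $T=T_0\cup T_1$. The set $T_0$ of \emph{small agents} is atomless and $\mu(T_0)>0$. The set $T_1$ of \emph{large agents} is a non-empty finite set of atoms, each regarded as a point. We call $\mu(A)$ the \emph{weight} of $A\in T_1$.

Agent $t$ has a partition $\Pi_t$ of $\Omega$, which generates an algebra $\mathscr F_t$. Let $\mathscr Q_1,\dots,\mathscr Q_n$ be the partitions that occur. Each set $T^i=\{t:\Pi_t=\mathscr Q_i\}$ is assumed to be measurable and of positive measure. A \emph{coalition} is a set $S\in\Sigma$ with $\mu(S)>0$. Its pooled information $\mathscr F_S$ is the algebra generated by those $\mathscr Q_i$ with $\mu(S\cap T^i)>0$. As in \cite{BC17,EMS}, we assume that $\mathscr F_T=\mathscr F$.

Finally, $T_1$ is partitioned into non-empty \emph{classes} $L_1,\dots,L_K$, and $\Pi_t$ is constant on each class. We call
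\[
\mathscr M=\{\Omega;\ (T,\Sigma,\mu);\ (\Pi_t)_{t\in T};\ L_1,\dots,L_K\}
\]
a \emph{market structure}. An \emph{economy} $\mathscr E$ \emph{on} $\mathscr M$ consists of a number $\ell\ge1$ of commodities, endowments $a:T\times\Omega\to\mathbb R^\ell_+$, utilities $U:T\times\Omega\times\mathbb R^\ell_+\to\mathbb R$ and priors $\mathbb P_t$ of full support, subject to the following assumptions.

\medskip
\noindent
(A$_1$) For each $\omega$, $a(\cdot,\omega)$ is integrable and $a(t,\omega)\gg0$ $\mu$-a.e.

\smallskip
\noindent
(A$_2$) $U(\cdot,\omega,x)$ is measurable for all $\omega$ and $x$.

\smallskip
\noindent
(A$_3$) $U(t,\omega,\cdot)$ is continuous and strictly increasing for all $t$ and $\omega$.

\smallskip
\noindent
(A$_4$) $U(t,\omega,\cdot)$ is quasi-concave for all $t\in T_1$ and all $\omega$.

\smallskip
\noindent
(A$_5$) Agents in the same class have the same endowment, utility and prior.

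\medskip
The first four assumptions are (A$_1'$), (A$_2$), (A$_3$) and (A$_4'$) of \cite{BC17}. When $K=1$, the fifth is (A$_6$) of that paper.

An \emph{allocation} is a map $f:T\times\Omega\to\mathbb R^\ell_+$ such that, for each $\omega$, $f(\cdot,\omega)$ is integrable and has the same integral as $a(\cdot,\omega)$. A \emph{redistribution for $S$ at $\omega$} is an integrable map $g:S\to\mathbb R^\ell_+$ with $\int_Sg\,d\mu=\int_Sa(\cdot,\omega)\,d\mu$. A \emph{communication system} for $S$ is a family of algebras $(\mathscr G_t)_{t\in S}$, depending measurably on $t$, with $\mathscr F_t\subseteq\mathscr G_t\subseteq\mathscr F_S$ $\mu$-a.e.

\begin{definition}[\cite{Wilson,EMS,BC17}]
A coalition $S$ \emph{ex-post blocks} an allocation $f$ if there are a state $\omega$ and a redistribution $g$ for $S$ at $\omega$ with $U(t,\omega,g(t))>U(t,\omega,f(t,\omega))$ $\mu$-a.e.\ on $S$. It \emph{fine blocks} $f$ if there are an allocation $g$, a communication system $(\mathscr G_t)_{t\in S}$ and a non-empty event $E\in\bigcap_{t\in S}\mathscr G_t$ such that, for every $\omega\in E$, $g(\cdot,\omega)$ is a redistribution for $S$ at $\omega$ and
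\[
\mathbb E_t[U(t,\cdot,g(t,\cdot))\mid\mathscr G_t](\omega)>\mathbb E_t[U(t,\cdot,f(t,\cdot))\mid\mathscr G_t](\omega)\quad\mu\text{-a.e. on }S.
\]
The \emph{ex-post core} ${\bf C}(\mathscr E)$ and the \emph{fine core} ${\bf C}^{fine}(\mathscr E)$ consist of the allocations that no coalition blocks in the respective sense.
\end{definition}

We say that $\mathscr M$ has the \emph{inclusion property} if ${\bf C}^{fine}(\mathscr E)\subseteq{\bf C}(\mathscr E)$ for every economy $\mathscr E$ on $\mathscr M$.

A set $J\subseteq T_1$, possibly empty, is \emph{deficient} if $\mathscr F_{T_0\cup J}\ne\mathscr F$. This depends only on which classes $J$ meets. Subsets of deficient sets are deficient, and a set that meets every class is not deficient.

We write ${\bf 1}$ for a vector of ones, ${\bf e}_j$ for the $j$th unit vector and $\chi_S$ for the indicator function of $S$. The \emph{shares} of a set $S\in\Sigma$ are
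\[
s_0(S)=\frac{\mu(S\cap T_0)}{\mu(T_0)},\qquad s_k(S)=\frac{\mu(S\cap L_k)}{\mu(L_k)},\qquad s(S)=(s_1(S),\dots,s_K(S)).
\]

\subsection{Two tests for the fine core}
The first lemma says that a coalition with something to gain can afford to recruit the information of the small agents. The way it creates a surplus is standard; compare \cite[Lemmas 3.1 and 3.5]{BC11}.

\begin{lemma}\label{lem:recruit}
Let $f$ be an allocation and $S$ a coalition such that $S\cap T_1$ is not deficient. Suppose that a redistribution $h$ for $S$ at a state $\omega$ satisfies $U(t,\omega,h(t))\ge U(t,\omega,f(t,\omega))$ $\mu$-a.e.\ on $S$, with strict inequality on a set of positive measure. Then $f\notin{\bf C}^{fine}(\mathscr E)$.
\end{lemma}

\begin{proof}
We omit $\omega$ from the notation. As $r\uparrow1$, the measurable sets
\[
S_r=\{t\in S:U(t,rh(t))>U(t,f(t))\}
\]
increase to the set of agents who strictly prefer $h$ to $f$. Choose $r\in(0,1)$ with $\mu(S_r)>0$. By (A$_3$), $h\ne0$ on $S_r$. Replace $h$ by $rh$ on $S_r$ and spread the non-zero bundle $(1-r)\int_{S_r}h\,d\mu$ uniformly over $S$. After this change, almost every member of $S$ strictly prefers $h$ to $f$.

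Define the sets $S_r$ again for the new $h$. Now $\int_{S_r}h\,d\mu\to\int_Sa\,d\mu\gg0$. Replacing $h$ by $rh$ on $S_r$, with $r$ close to $1$, therefore gives a map $h'$ that is strictly preferred to $f$ $\mu$-a.e.\ on $S$ and leaves a surplus $b=\int_S(a-h')\,d\mu\gg0$.

From each non-null set $(T^i\cap T_0)\setminus S$ take a subset of positive measure, so small that the union $R$ of these subsets satisfies $\int_Rf\,d\mu\ll b$. Put $S'=S\cup R$ and $h'=f$ on $R$. Then $\int_{S'}(a-h')\,d\mu\gg0$. Spreading this surplus uniformly gives a redistribution $h''$ for $S'$ that almost every member strictly prefers to $f$. Moreover, $\mathscr F_{S'}=\mathscr F_{T_0\cup S}=\mathscr F$. So $S'$ fine blocks $f$ on $\{\omega\}$, using $\mathscr G_t=\mathscr F$ and the allocation equal to $h''$ on $S'\times\{\omega\}$ and to $a$ elsewhere.
\end{proof}

All economies that we construct have the uniform prior and satisfy $|U(t,\omega,x)|\le M(1+\|x\|)$ for some constant $M$. In such an economy, fix an allocation $f$, a coalition $S$ and a measurable \emph{scale} $\lambda:S\to(0,\infty)$ with finitely many values. The \emph{gain} of $S$ at $\omega$ is
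\[
\Gamma_S(\omega)=\sup_g\int_S\frac{U(t,\omega,g(t))-U(t,\omega,f(t,\omega))}{\lambda(t)}\,d\mu(t),
\]
where $g$ ranges over the redistributions for $S$ at $\omega$.

\begin{lemma}\label{lem:gain}
In this setting, if $\sum_{\omega\in E}\Gamma_S(\omega)\le0$ for every $E\in\mathscr F_S$, then $S$ does not fine block $f$.
\end{lemma}

\begin{proof}
Suppose that $S$ fine blocks $f$ on $E$ via $g$. For almost every $t\in S$ we have $E\in\mathscr G_t\subseteq\mathscr F_S$. Summing the blocking inequalities over $E$ gives
\[
\sum_{\omega\in E}\bigl[U(t,\omega,g(t,\omega))-U(t,\omega,f(t,\omega))\bigr]>0.
\]
Dividing by $\lambda(t)$ and integrating over $S$, we obtain $\sum_{\omega\in E}\Gamma_S(\omega)>0$.
\end{proof}

\subsection{Simple economies}
An economy is \emph{simple} if $\ell=2$, all priors are uniform, each $a(t,\cdot)$ is $\mathscr F_t$-measurable, and every agent has in every state the utility function
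\[
u(x)=\tfrac14\left(\sqrt{x_1}+\sqrt{x_2}\right)^2.
\]
A \emph{simple counterexample} is a simple economy with ${\bf C}^{fine}(\mathscr E)\not\subseteq{\bf C}(\mathscr E)$. In simple economies we always use the scale $\lambda\equiv1$.

The function $u$ is strictly increasing, concave and homogeneous of degree one. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\Gamma_S(\omega)\le u\Bigl(\int_Sa(\cdot,\omega)\,d\mu\Bigr)-\int_Su(f(\cdot,\omega))\,d\mu.
\end{equation}
For $r>0$ and $|v|\le r$, we have $u(r,r)=r$ and
\begin{equation}\label{eq:loss}
u(r+v,r-v)=\tfrac12\bigl(r+\sqrt{r^2-v^2}\bigr)\le r-\frac{v^2}{4r}.
\end{equation}
Given $\omega$, let $y=\int_Ta(\cdot,\omega)\,d\mu$ and put
\[
p(\omega)=\nabla u(y)=\tfrac14\Bigl(1+\sqrt{y_2/y_1},\ 1+\sqrt{y_1/y_2}\Bigr),\qquad w(t,\omega)=\frac{\langle p(\omega),a(t,\omega)\rangle}{u(y)}\,y.
\]
We have $u(x)\le\langle p(\omega),x\rangle$, with equality on the ray through $y$. Hence $w(\cdot,\omega)$ is a Walrasian allocation in state $\omega$, and $u(w(t,\omega))=\langle p(\omega),a(t,\omega)\rangle$. By \eqref{eq:jensen},
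\begin{equation}\label{eq:walras}
f(\cdot,\omega)=w(\cdot,\omega)\quad\Longrightarrow\quad\Gamma_S(\omega)\le0\ \text{ for every coalition }S.
\end{equation}

The following example shows the mechanism used in our constructions. One informed agent, of any weight, can take everything from the small agents in one of two equally likely states.

\begin{example}\label{ex:monopoly}
Let $\Omega=\{\omega_0,\omega_1\}$, $\mu(T_0)=1$ and $T_1=\{A\}$ with $\mu(A)=m>0$. Agent $A$ knows the state and the small agents have no information. Consider the simple economy in which all endowments equal $(1,1)$, except that $a(A,\omega_1)=(36+35/m,\,1)$. Define
\[
f(t,\omega_0)=(0,0)\ \text{ for }t\in T_0,\qquad f(A,\omega_0)=(1+1/m)(1,1),
\]
and $f(\cdot,\omega_1)=w(\cdot,\omega_1)$. Here $p(\omega_1)=(7/24,7/4)$, so each small agent obtains utility $49/24$ at $\omega_1$.

If $A\in S$, then $\Gamma_S(\omega_0)\le\mu(S)-(1+m)\le0$ and $\Gamma_S(\omega_1)\le0$. If $A\notin S$, then $\mathscr F_S=\{\emptyset,\Omega\}$ and
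\[
\Gamma_S(\omega_0)+\Gamma_S(\omega_1)\le(2-49/24)\,\mu(S)<0.
\]
By Lemma~\ref{lem:gain}, $f\in{\bf C}^{fine}(\mathscr E)$. But $T_0$ blocks $f$ at $\omega_0$ by keeping its endowment.
\end{example}

\section{A Criterion for the Inclusion Property}\label{sec:criterion}

In this section we characterize the market structures that have the inclusion property.

A \emph{ranking} is a function $\rho:T_1\to\mathbb R$. It will record the utility levels of the large agents in a given state. A \emph{top set} of $\rho$ is a non-empty proper subset of a class $L_k$ of the form $\{A\in L_k:\rho(A)\ge r\}$. A constant ranking has no top sets.

\begin{definition}
Let $J\subseteq T_1$ and let $\rho$ be a ranking. A \emph{completion} of $(J,\rho)$ is a triple $(H,\alpha,\beta)$ with $H\subseteq T_1$, $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\le1$, such that
\begin{align}
\mu(H\cap L_k)&=\alpha\mu(J\cap L_k)+\beta\mu(L_k)&&\text{for every }k,\label{eq:C1}\\
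\mu(H\cap V)&\le\alpha\mu(J\cap V)+\beta\mu(V)&&\text{for every top set }V,\label{eq:C2}
\end{align}
and such that $\alpha>0$ or at least one inequality in \eqref{eq:C2} is strict.
\end{definition}

When $\rho$ has no top sets, these requirements reduce to
\begin{equation}\label{eq:flat}
s(H)=\alpha s(J)+\beta{\bf 1},\qquad\alpha>0,\quad\beta>0,\quad\alpha+\beta\le1.
\end{equation}
Only the order induced by $\rho$ matters, so the condition in the next theorem can be checked by solving finitely many linear systems.

\begin{theorem}\label{thm:main}
A market structure $\mathscr M$ has the inclusion property if and only if $(J,\rho)$ has a completion for every deficient set $J$ and every ranking $\rho$. If this condition fails for a constant ranking, then there is a simple counterexample on $\mathscr M$.
\end{theorem}

We prove sufficiency first and then give two constructions for necessity.

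\subsection{Sufficiency}
We use the following consequence of (A$_3$) and (A$_4$). Let $v$ be the utility function of a large agent in some state, and let $r\ge v(0)$. A convex combination, with positive coefficients, of bundles $y_i$ with $v(y_i)\ge r$ has utility at least $r$. It has utility greater than $r$ if $v(y_i)>r$ for some $i$. Indeed, such a $y_i$ is non-zero and can be scaled down slightly while keeping utility at least $r$, so the strict inequality follows from strict monotonicity.

\begin{proposition}\label{prop:suff}
If every pair $(J,\rho)$ with $J$ deficient has a completion, then $\mathscr M$ has the inclusion property.
\end{proposition}

\begin{proof}
Let $S$ ex-post block an allocation $f$ at $\omega$ via $g$. We omit $\omega$ from the notation and show that $f\notin{\bf C}^{fine}(\mathscr E)$. Put $J=S\cap T_1$. By Lemma~\ref{lem:recruit}, we may assume that $J$ is deficient. Let $\rho(A)=U(A,f(A))$ and let $(H,\alpha,\beta)$ be a completion of $(J,\rho)$. Since $\beta>0$, the set $H$ meets every class, so it is not deficient.

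We first assign bundles to $H$. For $B\in T_1$, put
\[
\nu(B)=(\alpha\chi_J(B)+\beta)\mu(B),\qquad y(B)=\frac{\alpha\chi_J(B)g(B)+\beta f(B)}{\alpha\chi_J(B)+\beta},
\]
where $g$ is extended by zero outside $S$. Then $U(B,y(B))\ge\rho(B)$, with strict inequality if $\alpha>0$ and $B\in J$.

Fix a class $L$ and list its members in order of decreasing rank. By \eqref{eq:C1}, $\mu(H\cap L)=\nu(L)$. Following the list, divide $[0,\nu(L))$ into consecutive intervals $I_A$ of length $\mu(A)$, for $A\in H\cap L$. In the same way, divide it into intervals $I'_B$ of length $\nu(B)$, for $B\in L$. Let $\pi(A,B)$ be the length of $I_A\cap I'_B$.

If $\rho(A)>\rho(B)$, some top set $V$ contains $A$ but not $B$. Then $I_A$ lies to the left of $\mu(H\cap V)$ and $I'_B$ lies to the right of $\nu(V)$, so $\pi(A,B)=0$ by \eqref{eq:C2}. If \eqref{eq:C2} is strict for a top set $V\subseteq L$, then the interval between $\mu(H\cap V)$ and $\nu(V)$ yields $A\notin V$ and $B\in V$ with $\pi(A,B)>0$, and for this pair $\rho(A)<\rho(B)$. Define
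\[
h(A)=\frac1{\mu(A)}\sum_{B\in L}\pi(A,B)\,y(B)\qquad(A\in H\cap L),
\]
and do this for every class. Since the members of a class have the same utility function, $U(A,h(A))\ge\rho(A)$ for all $A\in H$. The inequality is strict for some $A$ if one of the inequalities \eqref{eq:C2} is strict, or if $\alpha>0$ and $J\ne\emptyset$. Since endowments are constant on classes, \eqref{eq:C1} gives
\begin{equation}\label{eq:atoms}
\int_H(h-a)\,d\mu=\alpha\int_J(g-a)\,d\mu+\beta\int_{T_1}(f-a)\,d\mu.
\end{equation}

For the small agents we argue as in \cite{Schmeidler,Vind}. Let $\xi=(\chi_S,\ \chi_S(g-a),\ f-a)$ on $T_0$. As $\alpha+\beta\le1$, Lyapunov's convexity theorem provides disjoint measurable sets $P,Q\subseteq T_0$ with
\[
\int_P\xi\,d\mu=\alpha\int_{T_0}\xi\,d\mu\qquad\text{and}\qquad\int_Q\xi\,d\mu=\beta\int_{T_0}\xi\,d\mu.
\]
Put $h=g$ on $P\cap S$ and $h=f$ on $Q$, and let $S'=(P\cap S)\cup Q\cup H$. With \eqref{eq:atoms}, this gives
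\[
\int_{S'}(h-a)\,d\mu=\alpha\int_S(g-a)\,d\mu+\beta\int_T(f-a)\,d\mu=0.
\]
So $h$ is a redistribution for $S'$ that almost every member weakly prefers to $f$. We have found a large agent who strictly prefers it, except possibly when $\alpha>0$ and $J=\emptyset$. In that case $\mu(P\cap S)=\alpha\mu(S)>0$, and almost all members of $P\cap S$ strictly prefer it. Lemma~\ref{lem:recruit} now applies to $S'$.
\end{proof}

\subsection{Necessity}
Fix a deficient set $J$. Choose distinct states $\omega_0,\omega_1$ that no event in $\mathscr F_{T_0\cup J}$ separates. Since $\mathscr F_T=\mathscr F$, there is a class $D$, disjoint from $J$, whose partition separates them.

Call a set of agents \emph{external} if it meets some class that is disjoint from $J$. If a coalition $S$ is not external, then $S\cap D=\emptyset$ and $\mathscr F_S\subseteq\mathscr F_{T_0\cup J}$, so every event of $\mathscr F_S$ that contains $\omega_0$ also contains $\omega_1$. By Lemma~\ref{lem:gain}, an allocation is therefore in the fine core if every coalition $S$ has a scale for which the following hold.

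\medskip
\noindent
(G$_1$) $\Gamma_S(\omega)\le0$ for all $\omega\ne\omega_0$.

\smallskip
\noindent
(G$_2$) If $S$ is external, then $\Gamma_S(\omega_0)\le0$.

\smallskip
\noindent
(G$_3$) If $S$ is not external, then $\Gamma_S(\omega_0)\le\mu(S)$ and $\Gamma_S(\omega_1)\le-\mu(S)$.

\begin{proposition}\label{prop:simple}
If no triple $(H,\alpha,\beta)$ satisfies \eqref{eq:flat} for the deficient set $J$, then there is a simple counterexample on $\mathscr M$.
\end{proposition}

\begin{proof}
We first construct a function $z$ describing the endowments at $\omega_0$ and a function $\tau$ describing the transfers in that state.

\medskip
\noindent
{\bf Claim 1.} \emph{There are $c\in(0,1)$ and functions $z:T\to[-\frac12,\frac12]$ and $\tau:T\to[-1,1]$, constant on $T_0$ and on each class, such that}
\begin{equation}\label{eq:ztau}
\int_Tz\,d\mu=\int_T\tau\,d\mu=\int_{T_0\cup J}z\,d\mu=0,\qquad\int_{T_0\cup J}\tau\,d\mu<0,
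\end{equation}
\emph{and every external coalition $S$ satisfies}
\begin{equation}\label{eq:dichotomy}
\int_S\tau\,d\mu\ge0\qquad\text{or}\qquad\Bigl|\int_Sz\,d\mu\Bigr|\ge c\,\mu(S).
\end{equation}

\begin{proof}[Proof of Claim 1]
To specify a function that is constant on $T_0$ and on each class, it suffices to give its integral over $S$ as a linear function of $(s_0(S),s(S))$. Let $W\subseteq\mathbb R^K$ be the span of $s(J)$ and ${\bf 1}$. There are only finitely many vectors $s(H)$ with $H\subseteq T_1$. So there is a linear functional $\varphi$ on $\mathbb R^K$ that vanishes on $W$ and is non-zero at every $s(H)\notin W$. Below, $S$ is an external coalition and $H=S\cap T_1$.

Suppose first that $J=\emptyset$. Define $z$ and $\tau$ by
\[
\int_Sz\,d\mu=\varphi(s(S)),\qquad\int_S\tau\,d\mu=s_1(S)-s_0(S).
\]
Then \eqref{eq:ztau} holds. If $s(H)\notin W$, then $\int_Sz\,d\mu\ne0$. Otherwise $s(H)=\beta{\bf 1}$ with $0<\beta\le1$. If $\beta<1$, the triple $(H,1-\beta,\beta)$ would satisfy \eqref{eq:flat}. Hence $\beta=1$ and $\int_S\tau\,d\mu\ge0$.

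Suppose next that $J\ne\emptyset$. Since $J$ misses $D$, the vectors $s(J)$ and ${\bf 1}$ are linearly independent. Choose linear functionals $\hat\alpha,\hat\beta$ on $\mathbb R^K$ such that $x=\hat\alpha(x)s(J)+\hat\beta(x){\bf 1}$ for $x\in W$. Define
\begin{align*}
\int_Sz\,d\mu&=s_0(S)-\hat\alpha(s(S))-\hat\beta(s(S))+N\varphi(s(S)),\\
\int_S\tau\,d\mu&=-\hat\alpha(s(S)).
\end{align*}
Again \eqref{eq:ztau} holds. Take $N$ so large that, whenever $s(H)\notin W$, the first expression is non-zero for all values of $s_0(S)$ in $[0,1]$. If $s(H)=\alpha s(J)+\beta{\bf 1}\in W$, then $\beta>0$, because $H$ meets a class that $J$ misses. If $\alpha\le0$, then $\int_S\tau\,d\mu\ge0$. If $\alpha>0$, then $\alpha+\beta>1$ because \eqref{eq:flat} has no solution, and so $\int_Sz\,d\mu\le1-\alpha-\beta<0$.

In both cases, for each external $H$ one of two things happens. Either $\int_S\tau\,d\mu\ge0$ for all $S$ with $S\cap T_1=H$, or $\int_Sz\,d\mu$ is an affine function of $s_0(S)$ with no zero in $[0,1]$. Multiply $z$ and $\tau$ by a small positive number to obtain the required ranges. Since there are finitely many $H$ and $\mu(S)\le\mu(T)$, \eqref{eq:dichotomy} holds for small $c$.
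\end{proof}

Let $E_1$ be the cell of the partition of $D$ that contains $\omega_1$, so that $\omega_0\notin E_1$. Consider the simple economy with endowments
\[
a(t,\omega)=(1+z(t),\,1-z(t))+224\,\frac{\mu(T)}{\mu(D)}\,\chi_D(t)\chi_{E_1}(\omega)\,{\bf e}_1.
\]
These are strictly positive, constant on classes and $\mathscr F_t$-measurable. Put $\varepsilon=c^2/4$ and define an allocation by
\[
f(t,\omega_0)=(1+\varepsilon\tau(t))(1,1),\qquad f(t,\omega)=w(t,\omega)\quad(\omega\ne\omega_0).
\]
Property (G$_1$) follows from \eqref{eq:walras}. By \eqref{eq:jensen} and \eqref{eq:loss},
\begin{equation}\label{eq:gain0}
\Gamma_S(\omega_0)\le-\varepsilon\int_S\tau\,d\mu-\frac1{4\mu(S)}\Bigl(\int_Sz\,d\mu\Bigr)^2.
\end{equation}
The first term on the right is at most $c^2\mu(S)/4$. So $\Gamma_S(\omega_0)\le\mu(S)$ for every $S$, and \eqref{eq:dichotomy} gives (G$_2$).

The total endowment at $\omega_1$ is $\mu(T)(225,1)$, so $p(\omega_1)=(4/15,4)$. Every agent owns at least $1/2$ of the second commodity, and hence $u(f(t,\omega_1))\ge2$. If $S$ is not external, it misses $D$, and \eqref{eq:loss} gives $u(\int_Sa(\cdot,\omega_1)\,d\mu)\le\mu(S)$. Thus $\Gamma_S(\omega_1)\le-\mu(S)$, which proves (G$_3$). Therefore $f\in{\bf C}^{fine}(\mathscr E)$.

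Let $\bar\tau<0$ be the mean of $\tau$ over $T_0\cup J$. By \eqref{eq:ztau}, $f(\cdot,\omega_0)-\varepsilon\bar\tau(1,1)$ is a redistribution for $T_0\cup J$ at $\omega_0$. It gives every member more of both commodities, so $f\notin{\bf C}(\mathscr E)$.
\end{proof}

For a general ranking we use a separate system of transfers, and one commodity, for each external set of large agents. The utilities are minima of affine functions, in the manner of Afriat \cite{Afriat}.

We need Motzkin's theorem of the alternative \cite[Chapter 2]{Mangasarian}. Let $M_1,M_2,M_3$ be real matrices, where $M_1$ has at least one row. If the system $M_1x\gg0$, $M_2x\ge0$, $M_3x=0$ has no solution, then $y_1M_1+y_2M_2+y_3M_3=0$ for some row vectors $y_1,y_2,y_3$ with $y_1\ge0$, $y_1\ne0$ and $y_2\ge0$.

\begin{proposition}\label{prop:general}
If $J$ is deficient and $(J,\rho)$ has no completion for some ranking $\rho$, then there is an economy on $\mathscr M$, with concave utilities and a common prior, in which ${\bf C}^{fine}(\mathscr E)\not\subseteq{\bf C}(\mathscr E)$.
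\end{proposition}

\begin{proof}
Throughout the proof, $V$ ranges over the top sets of $\rho$.

\medskip
\noindent
{\bf Claim 2.} \emph{For every external $H\subseteq T_1$ there is a function}
\[
\tau=c_0\chi_{T_0}+\sum_{k=1}^Kc_k\chi_{L_k}+\sum_Vb_V\chi_V
\]
\emph{with all $b_V>0$ and}
\[
\int_{T_0\cup J}\tau\,d\mu<0,\qquad\int_{T_0}\tau\,d\mu\le0,\qquad\int_{T_0\cup H}\tau\,d\mu\ge0,\qquad\int_T\tau\,d\mu=0.
\]

\begin{proof}[Proof of Claim 2]
Suppose not. By Motzkin's theorem there are $\sigma_V,\alpha,\gamma,\kappa\ge0$ and $\beta\in\mathbb R$, with $\alpha$ and the $\sigma_V$ not all zero, such that
\[
\sum_V\sigma_Vb_V-\alpha\int_{T_0\cup J}\tau\,d\mu-\gamma\int_{T_0}\tau\,d\mu+\kappa\int_{T_0\cup H}\tau\,d\mu-\beta\int_T\tau\,d\mu=0
\]
identically in $c_0$, $c_k$ and $b_V$. Comparing coefficients, and using $\mu(T_0)>0$, we get
\begin{align*}
\kappa&=\alpha+\beta+\gamma,\\
\kappa\mu(H\cap L_k)&=\alpha\mu(J\cap L_k)+\beta\mu(L_k),\\
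\kappa\mu(H\cap V)+\sigma_V&=\alpha\mu(J\cap V)+\beta\mu(V).
\end{align*}
Some class $L_k$ meets $H$ and misses $J$, and for this class $\beta=\kappa s_k(H)$ with $s_k(H)>0$. If $\kappa=0$, then $\beta=0$, hence $\alpha=0$, and hence all $\sigma_V=0$, which is excluded. So we may normalize $\kappa=1$. Then $\beta>0$ and $(H,\alpha,\beta)$ is a completion of $(J,\rho)$, a contradiction.
\end{proof}

List the external subsets of $T_1$ as $H_1,\dots,H_\ell$. The list contains $D$, and we repeat an entry if necessary so that $\ell\ge2$. Let $\tau_j$ be given by Claim 2 for $H_j$. Since $\tau_j\le0$ on $T_0$,
\begin{equation}\label{eq:Hj}
\int_S\tau_j\,d\mu\ge0\qquad\text{whenever }S\cap T_1=H_j.
\end{equation}
The strictly positive vectors $q_j={\bf 1}+{\bf e}_j$ form a basis of $\mathbb R^\ell$. Define $z:T\to\mathbb R^\ell$ by $\langle q_j,z(t)\rangle=\tau_j(t)$ for all $j$, so that $\int_Tz\,d\mu=0$. After scaling the $\tau_j$, we may assume that $|\tau_j|\le1$ and that all coordinates of $z$ lie in $[-\frac12,\frac12]$.

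\medskip
\noindent
\emph{The state $\omega_0$.} Put $a(t,\omega_0)={\bf 1}$ and $f(t,\omega_0)={\bf 1}+z(t)$. We construct concave, strictly increasing functions $\psi_{t,j}:\mathbb R\to\mathbb R$ that are the same for all members of a class and for which $\psi_{t,j}(\tau_j(t))$ does not depend on $j$.

For $t\in T_0$, let $\psi_{t,j}(v)=v-\tau_j(t)$. Now consider a class on which $\rho$ takes $r$ values. As all $b_V$ are positive, $\tau_j$ takes $r$ values $v_{j,1}<\dots<v_{j,r}$ on this class, and it equals $v_{j,i}$ exactly on the $i$th lowest level of $\rho$. For $t$ in the class and a number $\eta\in(0,1)$, set $\psi_{t,j}(v_{j,i})=-\eta^i$. Interpolate linearly and prolong the first and last pieces; if $r=1$, use slope one. The slopes
\[
\frac{\eta^i(1-\eta)}{v_{j,i+1}-v_{j,i}}
\]
are positive. Fix $\eta$ so small that they decrease in $i$ for all classes and all $j$. The functions $\psi_{t,j}$ then have the required properties. Define
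\[
U(t,\omega_0,x)=\min_{1\le j\le\ell}\psi_{t,j}\bigl(\langle q_j,x-{\bf 1}\rangle\bigr).
\]
At $x=f(t,\omega_0)$ all terms of the minimum are equal. Let $\lambda_j(t)>0$ be the right derivative of $\psi_{t,j}$ at $\tau_j(t)$. By concavity, for all $j$ and $x$,
\begin{equation}\label{eq:support}
U(t,\omega_0,x)-U(t,\omega_0,f(t,\omega_0))\le\lambda_j(t)\,\langle q_j,x-f(t,\omega_0)\rangle.
\end{equation}

\medskip
\noindent
\emph{The other states.} Let $\Lambda$ be the finite set of all values $\lambda_j(t)$. Put $\delta=\mu(D)/\mu(T)\in(0,1)$ and $p_i={\bf 1}+{\bf e}_i/\delta$ for $i=1,2$. For $\omega\ne\omega_0$, define
\begin{gather*}
a(t,\omega)={\bf 1}+(\chi_D(t)-\delta)({\bf e}_1-{\bf e}_2),\qquad f(t,\omega)={\bf 1},\\
U(t,\omega,x)=\min\{\lambda\langle p_i,x-{\bf 1}\rangle:\lambda\in\Lambda,\ i=1,2\}.
\end{gather*}
Give every agent the uniform prior. All utilities are concave, (A$_1$)--(A$_5$) hold, and $f$ is an allocation.

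\medskip
\noindent
\emph{Verification.} For a coalition $S$ use the scale $\lambda_j$, where $H_j=S\cap T_1$ if $S$ is external, and $j=1$ otherwise. By \eqref{eq:support},
\[
\Gamma_S(\omega_0)\le-\int_S\tau_j\,d\mu.
\]
This is at most $\mu(S)$, and by \eqref{eq:Hj} it is at most $0$ if $S$ is external. For $\omega\ne\omega_0$,
\[
\Gamma_S(\omega)\le\min_{i=1,2}\Bigl\langle p_i,\int_S(a(\cdot,\omega)-{\bf 1})\,d\mu\Bigr\rangle=-\Bigl|\frac{\mu(S\cap D)}{\delta}-\mu(S)\Bigr|.
\]
The right side is at most $0$, and it equals $-\mu(S)$ if $S$ misses $D$. Hence (G$_1$)--(G$_3$) hold and $f\in{\bf C}^{fine}(\mathscr E)$.

Let $\bar z$ be the mean of $z$ over $T_0\cup J$. Then $f(\cdot,\omega_0)-\bar z$ is non-negative and is a redistribution for $T_0\cup J$ at $\omega_0$. By Claim 2, $\langle q_j,\bar z\rangle<0$ for every $j$, so every member strictly prefers it to $f(\cdot,\omega_0)$. Thus $f\notin{\bf C}(\mathscr E)$.
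\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The equivalence follows from Propositions~\ref{prop:suff} and~\ref{prop:general}. The last assertion is Proposition~\ref{prop:simple}.
\end{proof}

The next example shows that non-constant rankings cannot be left out of the criterion.

\begin{example}\label{ex:ranking}
Let there be two states, which all large agents can distinguish and no small agent can. Let $L_1=\{A_1,A_2,A_3\}$ have weights $1,2,1$, and let $L_2$ consist of two agents of weight $1$. Only $\emptyset$ is deficient. For a constant ranking it has a completion, with $\alpha=\beta=1/2$ and $H$ consisting of $A_2$ and one member of $L_2$.

Now let $\rho(A_i)=i$, with $\rho$ constant on $L_2$. Equation \eqref{eq:C1} for $L_2$ forces $\beta\in\{1/2,1\}$. If $\beta=1$, then $\alpha=0$, $H=T_1$, and no inequality in \eqref{eq:C2} is strict. If $\beta=1/2$, then $H\cap L_1$ is $\{A_2\}$ or $\{A_1,A_3\}$. The first choice violates \eqref{eq:C2} for $V=\{A_2,A_3\}$, and the second violates it for $V=\{A_3\}$. So the inclusion property fails.
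\end{example}

\section{Numbers and Weights of Large Agents}\label{sec:explicit}

In this section we turn Theorem~\ref{thm:main} into explicit conditions. If $\mathscr F_{T_0}=\mathscr F$, no set is deficient and the inclusion property holds. Otherwise $\emptyset$ is deficient, and the weights of the large agents matter.

\subsection{Arbitrary weights}
Let $X_k=\{s_k(H):H\subseteq L_k\}$ be the finite set of shares attainable in class $L_k$.

\begin{theorem}\label{thm:obstruct}
There is a simple counterexample on $\mathscr M$ in each of the following cases.
\begin{itemize}
\item[(i)] $\mathscr F_{T_0}\ne\mathscr F$ and $X_1\cap\dots\cap X_K=\{0,1\}$.
\item[(ii)] $L_k\cup L_l$ is deficient for some $k\ne l$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we find a deficient set $J$ for which \eqref{eq:flat} has no solution. Note that \eqref{eq:flat} forces $\alpha,\beta\in(0,1)$.

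In case (i), take $J=\emptyset$. A solution would put $\beta$ in every $X_k$.

In case (ii), let $\theta$ be the least positive element of the finite set $X_k-X_l$, which contains $1$. Choose $J\subseteq L_k\cup L_l$ with $s_k(J)-s_l(J)=\theta$. A solution would give $s_k(H)-s_l(H)=\alpha\theta$, which is a smaller positive element of $X_k-X_l$.
\end{proof}

The following corollary answers the question of Bhowmik and Cao. It covers a single large agent, as well as two large agents in different classes.

\begin{corollary}\label{cor:question}
If some class has only one member, then $\mathscr M$ has the inclusion property if and only if $\mathscr F_{T_0}=\mathscr F$. If $K\ge2$, the same equivalence holds for every vector of weights $(\mu(A))_{A\in T_1}$ outside a Lebesgue null set. In both cases, there is a simple counterexample whenever $\mathscr F_{T_0}\ne\mathscr F$.
\end{corollary}

\begin{proof}
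A class with one member has $X_k=\{0,1\}$. If $K\ge2$ and $X_1\cap X_2\ne\{0,1\}$, then
\[
\mu(H_1)\,\mu(L_2\setminus H_2)=\mu(H_2)\,\mu(L_1\setminus H_1)
\]
for some non-empty proper subsets $H_1\subset L_1$ and $H_2\subset L_2$. These are finitely many non-trivial polynomial equations in the weights, so their solutions form a null set. Now apply Theorem~\ref{thm:obstruct}(i).
\end{proof}

\subsection{Equal weights within classes}
Put $m_k=|L_k|$ and $d=\gcd(m_1,\dots,m_K)$. When $K\ge2$, put $d_k=\gcd\{m_l:l\ne k\}$. A class can be deficient only if $K\ge2$.

\begin{theorem}\label{thm:gcd}
Suppose that agents in the same class have the same weight and that $\mathscr F_{T_0}\ne\mathscr F$. Then $\mathscr M$ has the inclusion property if and only if
\begin{itemize}
\item[(i)] $d\ge2$,
\item[(ii)] no union of two distinct classes is deficient, and
\item[(iii)] $d_k$ does not divide $m_k$ whenever $L_k$ is deficient.
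\end{itemize}
If one of these conditions fails, there is a simple counterexample on $\mathscr M$.
\end{theorem}

\begin{proof}
Here $X_k=[0,1]\cap m_k^{-1}\mathbb Z$, so $\bigcap_kX_k=[0,1]\cap d^{-1}\mathbb Z$. If (i) or (ii) fails, Theorem~\ref{thm:obstruct} gives a simple counterexample.

Suppose that (iii) fails for $L_k$, and let $J$ consist of one member of $L_k$. In a solution of \eqref{eq:flat}, $\beta m_l$ is an integer for every $l\ne k$. Hence $\beta d_k$ is an integer, and so is $\beta m_k$. Then $\alpha=|H\cap L_k|-\beta m_k$ is an integer, contrary to $0<\alpha<1$. So Theorem~\ref{thm:main} gives a simple counterexample.

Conversely, assume (i)--(iii). Let $J$ be deficient and let $\rho$ be a ranking. We find a completion in each of three cases.

Suppose that $\rho$ has a top set. Take $\alpha=0$ and $\beta=1/d$, and let $H$ consist of $m_k/d$ lowest ranked members of each class $L_k$. A top set $V\subset L_k$ has $0<|V|<m_k$. Since $d\ge2$,
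\[
|H\cap V|=\max\Bigl\{0,\ |V|-m_k+\frac{m_k}{d}\Bigr\}<\frac{|V|}{d}.
\]
So $(H,0,1/d)$ is a completion.

Suppose that $\rho$ has no top sets and $J=\emptyset$. Then any $H$ with $m_k/d$ members of each class satisfies \eqref{eq:flat}, with $\beta=1/d$ and $\alpha=1-1/d$.

Finally, suppose that $\rho$ has no top sets and $J\ne\emptyset$. By (ii), $J$ lies in a single class $L_k$, and this class is deficient. Let $H$ contain $\lceil m_k/d_k\rceil$ members of $L_k$ and $m_l/d_k$ members of each other class $L_l$. Put
\[
\beta=\frac1{d_k},\qquad\alpha=\frac1{|J|}\Bigl(\Bigl\lceil\frac{m_k}{d_k}\Bigr\rceil-\frac{m_k}{d_k}\Bigr).
\]
By (iii), $0<\alpha\le1-1/d_k$, so \eqref{eq:flat} holds.
\end{proof}

The theorem of Bhowmik and Cao applies however the information is distributed among the agents. We can now ask which populations share this feature. Fix $(T,\Sigma,\mu)$ and the classes. Say that the inclusion holds \emph{for all information} if every market structure with these agents and classes has the inclusion property.

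\begin{corollary}\label{cor:allinfo}
\leavevmode
\begin{itemize}
\item[(i)] If $K=1$, the inclusion holds for all information if and only if $m_1\ge2$.
\item[(ii)] If $K=2$ and weights are equal within each class, it holds for all information if and only if $1<\gcd(m_1,m_2)<\min\{m_1,m_2\}$.
\item[(iii)] If $K\ge3$, it never holds for all information.
\end{itemize}
In each negative case there is a simple counterexample with two states.
\end{corollary}

\begin{proof}
(i) Only $\emptyset$ can be deficient. If $m_1\ge2$, let $A$ be a lowest ranked large agent and put $\beta=\mu(A)/\mu(T_1)<1$. No top set contains $A$, so $(\{A\},1-\beta,\beta)$ is a completion. This recovers the case of \cite[Theorem 4.6]{BC17} with finitely many states and atoms. If $m_1=1$, take two states that only the large agent distinguishes and apply Corollary~\ref{cor:question}.

(ii) The stated inequalities say that $d\ge2$ and that neither of $m_1,m_2$ divides the other. Since $L_1\cup L_2$ is never deficient, they imply the three conditions of Theorem~\ref{thm:gcd}. If $d=1$ or $m_2$ divides $m_1$, take two states that only $L_2$ distinguishes. Then condition (i) or (iii) of that theorem fails. The case where $m_1$ divides $m_2$ is symmetric.

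(iii) Take two states that only $L_3$ distinguishes and apply Theorem~\ref{thm:obstruct}(ii).
\end{proof}

For one class of at least two large agents, fine core allocations are Walrasian in every state \cite{BC17,Shitovitz}. With several classes this is never guaranteed, even on structures that have the inclusion property.

\begin{proposition}\label{prop:nonwalras}
If $K\ge2$, some simple economy on $\mathscr M$ has a fine core allocation that is not Walrasian in any state.
\end{proposition}

\begin{proof}
Choose a linear functional $\varphi$ on $\mathbb R^K$ that vanishes at ${\bf 1}$ and is non-zero at every $s(H)\notin\mathbb R{\bf 1}$. Define $z$ and $\tau$ by $\int_Sz\,d\mu=\varphi(s(S))$ and $\int_S\tau\,d\mu=s_1(S)-s_2(S)$, and scale them as in Claim 1. For some $c\in(0,1)$, every coalition satisfies \eqref{eq:dichotomy}.

In every state, let $a=(1+z,1-z)$ and $f=(1+\varepsilon\tau)(1,1)$, where $\varepsilon=c^2/4$. The estimate \eqref{eq:gain0} now holds in every state and shows that all gains are non-positive. So $f\in{\bf C}^{fine}(\mathscr E)$. A positive multiple of $(1,1)$ is demanded only at prices proportional to $(1,1)$. At such prices the members of $L_1$ cannot afford $f$, because $\tau>0$ on $L_1$.
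\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Suppose that the small agents do not jointly know the state. Corollary~\ref{cor:question} then shows that, for almost all weights, the hypothesis of Bhowmik and Cao is necessary as well as sufficient: the large agents must form one class with at least two members. The exceptions require exact relations among the weights, and Theorem~\ref{thm:main} identifies all of them. Replication alone does not produce an exception. If all classes have the same number of equally weighted members and one class is deficient, then condition (iii) of Theorem~\ref{thm:gcd} fails, however large that number is.

\medskip
Our counterexamples belong to the model of \cite{BC17}, so they limit any extension of its Theorem 4.6. The characterization itself is proved for finitely many states and large agents, and we have not treated countably many atoms.

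\medskip
Proposition~\ref{prop:general} uses state-dependent utilities and a number of commodities that depends on the market structure. Two commodities and a single utility function suffice for all the negative results of Section~\ref{sec:explicit}. For unequal weights within classes, we do not know whether the criterion remains necessary when the number of commodities is fixed at some $\ell\ge2$.

\begin{thebibliography}{99}

\bibitem{Afriat} S. N. Afriat, \emph{The construction of utility functions from expenditure data}, Internat. Econom. Rev. \textbf{8} (1967), 67--77.

\bibitem{Aumann} R. J. Aumann, \emph{Markets with a continuum of traders}, Econometrica \textbf{32} (1964), 39--50.

\bibitem{BC11} A. Bhowmik and J. Cao, \emph{Infinite dimensional mixed economies with asymmetric information}, arXiv:1112.6044 (2011).

\bibitem{BC17} A. Bhowmik and J. Cao, \emph{Ex-post core, fine core and rational expectations equilibrium allocations}, arXiv:1703.08807 (2017).

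\bibitem{Clark} A. Clark, \emph{Core equivalence with large agents}, arXiv:2103.05136 (2021).

\bibitem{DS} G. Debreu and H. Scarf, \emph{A limit theorem on the core of an economy}, Internat. Econom. Rev. \textbf{4} (1963), 235--246.

\bibitem{DGSV} J. Dr\`eze, J. J. Gabszewicz, D. Schmeidler and K. Vind, \emph{Cores and prices in an exchange economy with an atomless sector}, Econometrica \textbf{40} (1972), 1091--1108.

\bibitem{EMS} E. Einy, D. Moreno and B. Shitovitz, \emph{On the core of an economy with differential information}, J. Econom. Theory \textbf{94} (2000), 262--270.

\bibitem{GM} J. J. Gabszewicz and J.-F. Mertens, \emph{An equivalence theorem for the core of an economy whose atoms are not ``too'' big}, Econometrica \textbf{39} (1971), 713--721.

\bibitem{Green} J. R. Green, \emph{On the inequitable nature of core allocations}, J. Econom. Theory \textbf{4} (1972), 132--143.

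\bibitem{GS} J. Greenberg and B. Shitovitz, \emph{A simple proof of the equivalence theorem for oligopolistic mixed markets}, J. Math. Econom. \textbf{15} (1986), 79--83.

\bibitem{Mangasarian} O. L. Mangasarian, \emph{Nonlinear Programming}, McGraw-Hill, New York, 1969.

\bibitem{Schmeidler} D. Schmeidler, \emph{A remark on the core of an atomless economy}, Econometrica \textbf{40} (1972), 579--580.

\bibitem{Shitovitz} B. Shitovitz, \emph{Oligopoly in markets with a continuum of traders}, Econometrica \textbf{41} (1973), 467--501.

\bibitem{Vind} K. Vind, \emph{A third remark on the core of an atomless economy}, Econometrica \textbf{40} (1972), 585--586.

\bibitem{Wilson} R. Wilson, \emph{Information, efficiency, and the core of an economy}, Econometrica \textbf{46} (1978), 807--816.

\end{thebibliography}

\end{document}
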